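# Regularized Poisson Likelihood Estimation: Weighted Least Squares Error Bounds at Every Photon Count

Claude

*Autonomous unpublished manuscript*

Least squares reconstruction from charge coupled device (CCD) data would ideally weight each pixel by the reciprocal of its variance, which depends on the unknown object. We show that the Poisson likelihood can take the place of these weights however few photons are collected. For every positivity preserving linear blur, every object and every convex penalty, global minimizers of the regularized Poisson functional satisfy the standard error bound for least squares with the true variances, up to constant factors (one of them in the noise level) and an additive constant. Any even convex measure of reconstruction error is allowed, and image misfit is measured in the Hellinger sense, in the source condition as well. The data follow the exact Poisson–Gaussian model, with readout noise σ = 0 or σ ≥ σ₀ > 0, and the constants depend on σ₀ only. When σ = 0, the least squares noise is enlarged in pixels with mean count below one. For Tikhonov regularization the noise term is the effective dimension of the Hessian. For an injective blur with square integrable kernel, we deduce that as the pixel array is refined, the Tikhonov estimate converges for all objects whenever any estimator does. Examples show that neither evenness nor the dependence on σ₀ can be removed.

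**Keywords:** regularization, ill-posed problems, maximum likelihood estimation, weighted least squares, Poisson–Gaussian noise.

**AMS Subject Classification:** 65J20, 65J22, 62G05, 52A23.

## 1 Introduction

A CCD camera with $m$ pixels records a blurred, noisy image $z$ of an unknown object $u^\dagger$. We suppose that $u^\dagger$ lies in a convex subset $\mathcal C$ of a real vector space $X$, typically the nonnegative cone of $\mathbb R^m$ or of $L^2(\Omega)$. The blur is a linear map $A:X\to\mathbb R^m$ with $Au\ge0$ on $\mathcal C$. The noise model of [15] is

$$z_i=n_i+\sigma\xi_i,\qquad i=1,\dots,m,\tag{1}$$

where

- $n_i$ counts object and background photoelectrons, and is Poisson with mean $\nu_i=[Au^\dagger]_i+\gamma$, $\gamma\ge0$;
- $\sigma\xi_i$ is the readout noise, with $\xi_i$ standard Gaussian.

All of these variables are independent. Put $y=z+\sigma^2$, $\lambda(u)=Au+\gamma+\sigma^2$ and $\mu=\lambda(u^\dagger)$, so that $y_i$ has mean and variance $\mu_i$. Treating $y_i$ as a Poisson variable and adding a convex penalty $J:\mathcal C\to\mathbb R$ leads to

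$$\hat u\in\arg\min_{u\in\mathcal C}\Big\{T(u)\stackrel{\rm def}{=}\sum_{i=1}^m\big(\lambda_i(u)-y_i\log\lambda_i(u)\big)+J(u)\Big\},\tag{2}$$

with $0\log0=0$. If $\sigma>0$, some $y_i$ may be negative, and then $T$ need not be convex.

Bardsley and Laobeul [3] study (2) with $J(u)=\frac\alpha2\|u\|^2$, for data errors that tend to zero uniformly. Their discussion raises three questions. How does the accuracy of (2) compare with that of least squares, especially where the image is faint? Is anything lost by treating readout noise as Poisson? And what happens if the array really is refined while each pixel keeps its background and readout noise?

To make the first question precise, we recall the usual analysis of least squares (see, e.g., [4]), assuming for now that all $\mu_i>0$. Define

$$\|v\|_H^2=\sum_i\frac{[Av]_i^2}{\mu_i},\qquad \Delta(u)=\sum_{i=1}^m\frac{(\lambda_i(u)-\mu_i)^2}{\lambda_i(u)+\mu_i}.\tag{3}$$

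The function $\Delta$ is convex, and it lies between the squared Hellinger distance $\sum_i(\sqrt{\lambda_i}-\sqrt{\mu_i})^2$ and twice that quantity. Let a convex $\Psi:X\to[0,\infty]$ with $\Psi(0)=0$ measure reconstruction error. The approximation term is the smallest constant in a variational source condition,

$$b=\sup_{u\in\mathcal C}\big\{\Psi(u-u^\dagger)+J(u^\dagger)-J(u)-\tfrac12\Delta(u)\big\}.\tag{4}$$

The noise term, for $\zeta=y-\mu$ and $K>0$, is

$$\mathcal D_K(\Psi)=\mathbb E\sup_{v\in X}\Big\{K\sum_i\frac{\zeta_i[Av]_i}{\mu_i}-\tfrac12\|v\|_H^2-\Psi(v)\Big\}.\tag{5}$$

It measures how much pure noise a regularized least squares method can fit. Let $\tilde u$ minimize $\frac12\sum_i(\lambda_i(u)-y_i)^2/\mu_i+J(u)$ over $\mathcal C$, and put $v=\tilde u-u^\dagger$. The optimality condition gives $\|v\|_H^2+J(\tilde u)-J(u^\dagger)\le\sum_i\zeta_i[Av]_i/\mu_i$. Since $\Delta(\tilde u)\le\|v\|_H^2$, it follows that

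$$\mathbb E\big[\tfrac12\|v\|_H^2+\Psi(v)\big]\le 2b+\mathcal D_2(\Psi).\tag{6}$$

The estimate $\tilde u$ cannot be computed, because $\mu$ is unknown.

Our main result is that the Poisson estimate satisfies a bound of the same form. If $\Psi$ is even, and $\sigma=0$ or $\sigma\ge\sigma_0>0$, then

$$\mathbb E\big[\Delta(\hat u)+\Psi(\hat u-u^\dagger)\big]\le 8b+\mathcal D_K(\Psi)+4K^2,\tag{7}$$

where $K$ depends only on $\sigma_0$. When $\sigma=0$, a Gaussian term of variance $\mu_i$ is added to $\zeta_i$ in the pixels with $\mu_i<1$. Nothing further is assumed about the blur, the object, the background or the number of photons.

The difficulty is that $\Delta$ is quadratic in the relative changes $(\lambda_i-\mu_i)/\mu_i$ only while they are bounded, and is linear beyond that. The likelihood therefore confines $\hat u$ to a Hellinger ball, which can be far larger than the corresponding least squares ellipsoid.

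Earlier error bounds need additional hypotheses. Werner and Hohage [20], who also allow nonlinear operators, use a positive offset and a Sobolev bound on all admissible images; see also the survey [7]. The results of [1] and [9] concern particular operators and estimators. Bounds by an effective dimension for self-concordant losses [11, 12] hold above a critical sample size. Bounds for general convex Lipschitz losses [5] assume a local Bernstein condition, which here amounts to comparability of the two quantities in (3). Spitzer et al. [16] compare Poisson and least squares estimates at low counts for diagonal $A$, and leave the theory for other operators open.

The closest results free of such hypotheses concern unpenalized mixtures. For finite dictionaries, Compton et al. [6] remove a logarithm from the bounds of [2] by a volume argument with homothetic copies of a convex set. Gaussian mixtures are treated in [19]. We use homothetic copies too, but in a quotient space supplied by the low $M^*$ estimate of convex geometry. This replaces the dimension of the model by (5) and allows an arbitrary convex penalty. To our knowledge, (7) is new even for Tikhonov regularization.

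In Section 2 we prove (7) and use it to answer the third question. Section 3 gives examples that mark the limits of the result, and conclusions follow in Section 4.

## 2 Theoretical Analysis

We first fix notation and record the results that we will cite.

Fix $\sigma_0\in(0,1]$ and assume throughout this section that $\sigma=0$ or $\sigma\ge\sigma_0$. Unless stated otherwise, $C$ denotes constants depending only on $\sigma_0$. Minimizers are global, and expectations refer to any measurable choice of minimizer. We set $0/0=0$.

To allow dark pixels, fix any set $I\subset\{i:\mu_i>0\}$ and let $\mu_{\rm out}=\sum_{i\notin I}\mu_i$. From now on the sums in $\|\cdot\|_H$ and in (5) run over $I$. The set $I$ enters only the bound, since $T$ and $\Delta$ still use all pixels. Write

$$\bar n_i=n_i-\nu_i,\qquad \Gamma_i=\sqrt{\mu_i}\,\xi_i,\qquad \zeta_i=\bar n_i+\sigma_i\xi_i,$$

where $\sigma_i=\sqrt{\mu_i}$ if $\sigma=0$ and $\mu_i<1$, and $\sigma_i=\sigma$ otherwise. Let $\|h\|_\mu^2=\sum_{i\in I}\mu_ih_i^2$. For a random vector $Y$ and a bounded set $U$, let

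$$W(Y,U)=\mathbb E\sup_{h\in U}\Big|\sum_iY_ih_i\Big|.$$

By Jensen's inequality, adding an independent centered vector to $Y$ cannot decrease $W$. Besides the Sudakov–Fernique inequality and Gaussian concentration [10, 18], we use the following facts.

**(P1)** [10, Lemma 6.3, Theorem 4.12] Let $Y$ have independent centered coordinates. Multiplying them by independent random signs changes $W$ by at most a factor of 2. If the functions $\psi_i$ are $L$-Lipschitz and vanish at 0, then $W(Y,\psi(U))\le8L\,W(Y,U)$, where $\psi$ acts coordinatewise.

**(P2)** [10, Lemma 4.6] Let $Y$ and $Y'$ have independent symmetric coordinates. If $L\ge1$ and $\Pr(|Y_i|>r)\le L\Pr(|Y_i'|>r)$ for all $i$ and $r>0$, then $W(Y,U)\le L\,W(Y',U)$.

**(P3)** [14, Corollary 2] Let $U\subset[-1,1]^I$ with $\sum_i\nu_ih_i^2\le R$ on $U$. Then, with probability at least $1-e^{-x}$,
$$\sup_U\Big|\sum_i\bar n_ih_i\Big|\le2W(\bar n,U)+C(\sqrt{Rx}+x).$$

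**(P4)** (Low $M^*$ estimate [13], [18, Section 9.4]) Let $U\subset\mathbb R^I$ be bounded, convex and symmetric. For each integer $d\ge1$ there is a subspace $F$ of codimension at most $d$ such that $\|h\|_\mu\le C\,W(\Gamma,U)/\sqrt d$ on $U\cap F$.

### 2.1 Reduction to a Bounded Process

Let

$$q_i(u)=\frac{\lambda_i(u)-\mu_i}{\lambda_i(u)+\mu_i}\in[-1,1],\qquad \mathcal E(u)=\Delta(u)+\Psi(u-u^\dagger),$$

and note that $\sum_i\mu_iq_i^2\le\Delta$. Define $S_1(u)=\sum_{i=1}^m\bar n_iq_i$. If $\sigma=0$, set $S_2=0$. Otherwise set

$$S_2(u)=\sum_{\mu_i\le16}\sigma\xi_i\log(1+q_i)+\sum_{\mu_i>16}\Big(\sigma\xi_iq_i+\sqrt{\mu_i}\,(\xi_i^--\mathbb E\xi_i^-)\,q_i^2\Big),$$

where $\xi^-=\max(-\xi,0)$. The next lemma adapts van de Geer's midpoint inequality [17] to data that may be negative.

**LEMMA 2.1** *Almost surely, for every convex $J$, every minimizer in (2) satisfies*
$$\mathcal E(\hat u)\le4b+8\big(S_1(\hat u)+S_2(\hat u)\big).$$

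*Proof* Almost surely $T(u^\dagger)<\infty$. Write $\lambda=\lambda(\hat u)$ and $q=q(\hat u)$. From $T(\hat u)\le T((\hat u+u^\dagger)/2)$ and the convexity of $J$,

$$J(\hat u)-J(u^\dagger)+\sum_i(\lambda_i-\mu_i)\le2\sum_iy_i\log(1+q_i).$$

We have $\sum_i(\lambda_i-\mu_i-2\mu_iq_i)=\Delta(\hat u)$ and $(n_i+\sigma^2)\log(1+q_i)\le(n_i+\sigma^2)q_i$. Hence

$$J(\hat u)-J(u^\dagger)+\Delta(\hat u)\le2S_1(\hat u)+2\sum_i\sigma\xi_i\log(1+q_i),\tag{8}$$

where the last sum is absent if $\sigma=0$.

If $\sigma>0$, then $\lambda_i\ge\sigma^2$ gives $1+q_i\ge\sigma^2/\mu_i$. For $q>-1$,

$$0\le q-\log(1+q)=q^2\int_0^1\frac{r\,dr}{1+rq}\le q\log(1+q)\le\frac{q^2}{\sqrt{1+q}},$$

the last step being the inequality between the logarithmic and geometric means. Thus

$$\sigma\xi_i\log(1+q_i)\le\sigma\xi_iq_i+\sqrt{\mu_i}\,\xi_i^-q_i^2.$$

For $\mu_i>16$ we have $\sqrt{\mu_i}\,\mathbb E\xi_i^-\le\mu_i/8$. The right side of (8) is therefore at most $2S_1+2S_2+\Delta/4$ at $\hat u$. Combining this with (4) gives $\Delta/4+\Psi\le b+2S_1+2S_2$. □

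### 2.2 Noise on a Convex Set

For $i\in I$, write $g_i=(\lambda_i-\mu_i)/\mu_i\ge-1$. Then $q_i=\phi(g_i)$, and pixel $i$ contributes $\mu_i\delta(g_i)$ to $\Delta$, where

$$\phi(g)=\frac g{2+g},\qquad\delta(g)=\frac{g^2}{2+g}.$$

On $[-1,\infty)$ the function $\phi$ is concave, 2-Lipschitz and bounded in absolute value by 1. Moreover, $\phi^2\le\delta$ and $\min(g^2,|g|)\le3\delta(g)$.

In this subsection, $R>0$ and $G\subset[-1,\infty)^I$ is a compact convex set such that $0\in G$ and $\sum_i\mu_i\delta(g_i)\le R$ on $G$. Put

$$V=\tfrac12(G-G),\qquad V_0=\{h\in V:\|h\|_\mu^2\le R\},\qquad w=\max\{W(\bar n,V_0),W(\Gamma,V_0)\}.$$

Least squares controls only $V_0$, and we must control all of $G$.

By (P4), there are an integer $d$ and a subspace $F$ of codimension at most $d$ such that $1\le d\le1+Cw^2/R$ and $\|h\|_\mu^2<R$ on $V_0\cap F$. If some $h\in V\cap F$ had $\|h\|_\mu^2>R$, a multiple of it would lie in $V_0\cap F$ and have squared norm exactly $R$. Therefore

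$$V\cap F\subset V_0.\tag{9}$$

Let $\Pi:\mathbb R^I\to\mathbb R^d$ be a linear map with kernel $F$.

**THEOREM 2.2** *Let $0<\epsilon\le\frac12$, $x\ge0$ and $\ell=d\log(1/\epsilon)+x+1$. With probability at least $1-e^{-x}$,*

$$\sup_{g\in G}\sum_{i\in I}\bar n_i\phi(g_i)\le C\big(w+\sqrt{R\ell}+\ell+\epsilon R\big).$$

*Proof* Denote the sum by $S(g)$. For $p\in Q=\Pi G$, let $G_p=\{g\in G:\Pi g=p\}$ and $Z_p=\sup_{G_p}|S|$.

We first bound a single fiber. Fix $g^0\in G_p$. By (9), $G_p\subset g^0+2V_0$. Applying (P1) to the functions $r\mapsto\phi(g_i^0+2r)-\phi(g_i^0)$ gives

$$\mathbb EZ_p\le\mathbb E|S(g^0)|+32w\le\sqrt R+32w.$$

By (P3), $\Pr(Z_p>\tau)\le e^{-\ell}$ for every $p$, where $\tau=C(w+\sqrt{R\ell}+\ell)$.

Call $p$ bad if $Z_p>\tau$. For each of the countably many values of $n$, the bad set is σ-compact, hence measurable. Give $Q$ the normalized Lebesgue measure of its linear span (a point mass if $Q=\{0\}$). By Fubini's theorem and Markov's inequality, the bad set has measure less than $\epsilon^d/2$, except with probability at most $2\epsilon^{-d}e^{-\ell}\le e^{-x}$.

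Assume that this event occurs, and take any $g\in G$. The map $p\mapsto(1-\epsilon)\Pi g+\epsilon p$ sends $Q$ into itself and multiplies measure by at least $\epsilon^d$. The points with a bad image therefore have measure less than $\frac12$, and so do the bad points. Hence there is $g'\in G$ such that, with $g''=(1-\epsilon)g+\epsilon g'\in G$, neither $\Pi g'$ nor $\Pi g''$ is bad. In particular, $|S(g')|\le\tau$ and $|S(g'')|\le\tau$.

Direct computation gives

$$\rho_i\stackrel{\rm def}{=}\phi(g_i'')-(1-\epsilon)\phi(g_i)-\epsilon\phi(g_i')=\frac{2\epsilon(1-\epsilon)(g_i-g_i')^2}{(2+g_i)(2+g_i')(2+g_i'')}.$$

Each factor in the denominator is at least 1, so $0\le\rho_i\le4\epsilon(\delta(g_i)+\delta(g_i'))$. Because counts are nonnegative, $-\bar n_i\le\mu_i$. Therefore

$$(1-\epsilon)S(g)=S(g'')-\epsilon S(g')-\sum_i\bar n_i\rho_i\le(1+\epsilon)\tau+8\epsilon R.\qquad\square$$

Gaussian noise is not bounded below, so it needs a different argument.

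**THEOREM 2.3** $\ W(\Gamma,\phi(G))\le C\big(w+\sqrt{Rd}\big).$

*Proof* The set $\Pi V$ is compact, convex and symmetric, and has dimension at most $d$. The usual volume estimate gives $M\subset V$ with $|M|\le5^d$ and $\Pi V\subset\Pi M+\frac12\Pi V$. Iterating, for each $h\in V$ we find $h_0,h_1,\ldots\in M$ with $h-\sum_k2^{-k}h_k\in F\cap3V$. Since $G\subset2V$, (9) lets us fix for each $g\in G$ a representation

$$g=\sum_{k\ge0}2^{1-k}h_k+6e,\qquad h_k\in M,\quad e\in V_0.$$

Every $h\in V$ satisfies $\sum_i\mu_i\min(h_i^2,|h_i|)\le6R$. For $0<r\le2$ we have $\min(1,r|h_i|)^2\le2r\min(h_i^2,|h_i|)$, and so $\|\min(1,r|h|)\|_\mu^2\le12rR$. Also, $|\phi(g_i)-\phi(g_i')|\le2\min(1,|g_i-g_i'|)$, and $\min(1,|\cdot|)$ is subadditive. Hence, for $g,g'\in G$,

$$\|\phi(g)-\phi(g')\|_\mu\le C\sqrt R\sum_k2^{-k/2}\,\mathbf 1[h_k\ne h_k']+12\|e-e'\|_\mu.$$

Take further independent standard Gaussians $\chi_{k,h}$, $k\ge0$, $h\in M$, and define

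$$Y(g)=\sqrt R\sum_k2^{-k/4}\chi_{k,h_k}+\sum_i\Gamma_ie_i.$$

By the Cauchy–Schwarz inequality, $\|\phi(g)-\phi(g')\|_\mu^2\le C\,\mathbb E(Y(g)-Y(g'))^2$. The Sudakov–Fernique inequality, applied on finite subsets of $G$, gives

$$\mathbb E\sup_G\sum_i\Gamma_i\phi(g_i)\le C\big(\sqrt{R\log|M|}+w\big).$$

Since $0\in G$ and $\Gamma$ is symmetric, inserting absolute values costs at most a factor of 2. □

### 2.3 The Error Bound

It remains to relate $w$ to the least squares noise.

**LEMMA 2.4** *For bounded $U\subset\mathbb R^I$, we have $W(\bar n,U)\le W(\zeta,U)$ and $W(\Gamma,U)\le C\,W(\zeta,U)$. If $\mu_i\ge1+\log m$ on $I$, then also*
$$W(\bar n,U)\le C\,W(\Gamma,U)+C\sup_U\|h\|_\mu.$$

*Proof* Jensen's inequality bounds both $W(\bar n,U)$ and $W((\sigma_i\xi_i),U)$ by $W(\zeta,U)$. Since $\mu_i\le C(\lfloor\nu_i\rfloor+\sigma_i^2)$, the second claim reduces to a bound for the Gaussian vector with variances $\lfloor\nu_i\rfloor$.

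Write its $i$th coordinate as a sum of $\lfloor\nu_i\rfloor$ independent standard Gaussians. A difference of two independent Poisson variables of mean 1 equals $k\ge0$ with probability at least $e^{-2}/k!$, so its tail dominates a constant multiple of the Gaussian tail. By (P2), we may replace each standard Gaussian by such a difference. Adding an independent centered vector then produces the law of $n-n'$, where $n'$ is an independent copy of $n$. Finally, $W(n-n',U)\le2W(\bar n,U)$.

For the last claim, let $Y_i$ be $\bar n_i/\sqrt{\mu_i}$ multiplied by a random sign. Bernstein's inequality gives $\Pr(|Y_i|>r)\le2e^{-r^2/6}$ for $r\le6\sqrt{\mu_i}$. By (P2), the part of $Y_i$ with $|Y_i|\le6\sqrt{\mu_i}$ may be replaced by $C\xi_i$. Since $\mathbb EY_i^4\le4$, the remaining part has second moment at most $Ce^{-3\mu_i}\le C/m$. By the Cauchy–Schwarz inequality, these remainders contribute at most $C\sup_U\|h\|_\mu$. □

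We can now prove the main result.

**THEOREM 2.5 (Error Bound)** *There is a constant $K$, depending only on $\sigma_0$, with the following property. Suppose that $\sigma=0$ or $\sigma\ge\sigma_0$, and let $\Psi$ be even and convex with $\Psi(0)=0$. For each $x\ge0$, with probability at least $1-e^{-x}$, for every convex $J$ and every minimizer in (2),*

$$\Delta(\hat u)+\Psi(\hat u-u^\dagger)\le8b+\mathcal D_K(\Psi)+K^2(\mu_{\rm out}+x+3).\tag{10}$$

*If $\mu_i\ge1+\log m$ on $I$, the same holds with $\zeta$ replaced in (5) by the Gaussian noise $\Gamma$.*

*Proof* Let $K\ge3$, to be fixed below, and put $R_1=\mathcal D_K(\Psi)+K^2(\mu_{\rm out}+x+3)$. For $R\ge R_1$, let $L_R=\{u\in\mathcal C:\mathcal E(u)\le R\}$. Let $G$ be the closure of

$$\big\{([A(u-u^\dagger)]_i/\mu_i)_{i\in I}:u\in L_R\big\}.$$

This set satisfies the hypotheses of Section 2.2.

Because $\Psi$ is even and convex, $\Psi((u-u')/2)\le R$ for $u,u'\in L_R$. Thus every point of $V_0$ is a limit of vectors $Av/\mu$ with $\Psi(v)\le R$ and $\|v\|_H^2\le R$. Since $V_0$ is symmetric, (5) gives

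$$K\,W(\zeta,V_0)\le\mathcal D_K(\Psi)+\tfrac32R\le\tfrac52R.$$

By Lemma 2.4, $w\le CR/K$. In the Gaussian version this follows from the last part of that lemma, since $\sqrt R\le R/K$. In both cases $d\le CR/K^2$.

Apply Theorem 2.2 with $\epsilon=1/K$ and with $R/K^2$ in place of $x$. Except with probability $e^{-R/K^2}$, the pixels in $I$ contribute at most $CR\sqrt{\log K}/K$ to $\sup_{L_R}S_1$. The other pixels contribute at most $\sum_{i\notin I}(n_i+\nu_i)$. By Chernoff's bound, this is at most $3\mu_{\rm out}+R/K^2\le4R/K^2$, with the same exceptional probability.

Now suppose that $\sigma\ge\sigma_0$. If $\mu_i\le16$, then $1+q_i\ge\sigma_0^2/16$, so $\log(1+q_i)$ is $C$-Lipschitz on the range of $q_i$. Also, $\sigma\le\sqrt{\mu_i}$ and $|\xi_i^--\mathbb E\xi_i^-|\le\max(|\xi_i|,\frac12)$. By (P1), (P2), Theorem 2.3 and $\sqrt{\mu_i}\le\mu_i/\sigma_0$,

$$\mathbb E\sup_{L_R}S_2\le C\,W(\Gamma,q(L_R))\le C\Big(w+\sqrt{Rd}+\sum_{i\notin I}\sqrt{\mu_i}\Big)\le CR/K.$$

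Since $\sum_i\mu_iq_i^2\le R$ on $L_R$, this supremum is a $C\sqrt R$-Lipschitz function of $\xi$. It is therefore at most $CR/K$, except with probability $e^{-R/K^2}$.

None of the constants $C$ depends on $K$. We may thus fix $K$ so that

$$\Pr\Big(\sup_{L_R}(S_1+S_2)>R/32\Big)\le3e^{-R/K^2}\qquad\text{for all }R\ge R_1.$$

Over $R=2^jR_1$, $j\ge0$, these probabilities sum to at most $e^{-x}$. Suppose that none of these events occurs and that $\mathcal E(\hat u)>R_1$. We may assume $b<\infty$, so that $\mathcal E(\hat u)<\infty$. Choose $R=2^jR_1$ with $R/2<\mathcal E(\hat u)\le R$. Lemma 2.1 gives

$$\mathcal E(\hat u)\le4b+R/4\le4b+\mathcal E(\hat u)/2,$$

and so $\mathcal E(\hat u)\le8b$. □

Integrating over $x$ gives (7). The last assertion of the theorem shows that bounds on (5) for white noise apply directly to CCD data once $\gamma+\sigma^2\ge1+\log m$. This holds, for instance, in the experiment of [3].

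If $J(u)=\alpha|u|$ for a seminorm, such as total variation or the $\ell^1$ norm, we may take $\Psi=J$. Then $b\le2\alpha|u^\dagger|$ and $\mathcal D_K(\Psi)=K^2\mathcal D_1(\Psi/K)$. For a quadratic penalty the noise term is explicit.

**COROLLARY 2.6 (Tikhonov Regularization)** *Let $\sigma=0$ or $\sigma\ge\sigma_0$. Let $X$ be a Hilbert space, $A$ bounded, and $J(u)=\frac\alpha2\|u\|^2$ with $\alpha>0$. Define $H$ by $\langle v,Hv\rangle=\|v\|_H^2$, and let $\mathcal N(\alpha)=\operatorname{tr}H(H+\alpha)^{-1}$. Then*

$$\mathbb E\big[\Delta(\hat u)+\alpha\|\hat u-u^\dagger\|^2\big]\le C\big(b_\alpha+\mathcal N(\alpha)+\mu_{\rm out}+1\big),\tag{11}$$

*where*

$$b_\alpha=\sup_{u^\dagger+v\in\mathcal C}\Big\{-\alpha\langle u^\dagger,v\rangle-\frac\alpha4\|v\|^2-\frac12\Delta(u^\dagger+v)\Big\}.\tag{12}$$

*Moreover, $b_\alpha\le\bar T_{2\alpha}(u^\dagger)-\inf_{\mathcal C}\bar T_{2\alpha}\le\alpha\|u^\dagger\|^2$, where $\bar T_\alpha$ is the functional (2) with the exact data $y=\mu$.*

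*Proof* Take $\Psi(v)=\frac\alpha4\|v\|^2$, so that $b=b_\alpha$. The random linear functional in (5) has covariance at most $2K^2H$. Maximizing the quadratic gives

$$\mathcal D_K(\Psi)\le K^2\operatorname{tr}H(H+\alpha/2)^{-1}\le2K^2\mathcal N(\alpha),$$

and (11) follows from Theorem 2.5.

The inequality $\log r\ge1-1/r$ gives $\bar T_0(u^\dagger+v/2)-\bar T_0(u^\dagger)\le\frac12\Delta(u^\dagger+v)$. The expression in (12) is therefore at most $\bar T_{2\alpha}(u^\dagger)-\bar T_{2\alpha}(u^\dagger+v/2)$. The final inequality holds because $u^\dagger$ minimizes $\bar T_0$. □

When $I$ contains every pixel, $H$ is the Hessian of $\bar T_0$ at $u^\dagger$. In that case $\mathcal N(\alpha)$ is exactly the variance, in the squared norm $\|\cdot\|_H^2+\alpha\|\cdot\|^2$, of the unconstrained Tikhonov least squares estimate with the true weights.

### 2.4 Convergence of Minimizers

Let $\Omega=[0,1]^2$, and let $\mathcal A$ be an injective integral operator on $X=L^2(\Omega)$ with a nonnegative, square integrable kernel. Let $\mathcal C=\{u\ge0\}$ and $J(u)=\frac\alpha2\|u\|^2$. Divide $\Omega$ into $m=N^2$ equal squares $\Omega_i$. For an exposure time $t>0$, put

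$$[Au]_i=t\int_{\Omega_i}\mathcal Au,\qquad\beta=N^2(\gamma+\sigma^2),\qquad s=\frac{t^2}{t+\beta}.$$

Minimizers exist, since $T$ is coercive and weakly lower semicontinuous. For $\theta>0$ and $I=\{i:\mu_i\ge\theta/m\}$, the Cauchy–Schwarz inequality gives

$$\mu_{\rm out}\le\theta,\qquad H\le\frac{t^2}{\max(\beta,\theta)}\,\mathcal A^*\mathcal A.\tag{13}$$

**THEOREM 2.7 (Convergence of Minimizers)** *Consider a sequence of values of $(N,t,\gamma,\sigma)$ with $N\to\infty$ and $\sigma\in\{0\}\cup[\sigma_0,\infty)$.*

*(i) If $s\to\infty$, $\alpha/s\to0$ and $\alpha/s^{2/3}\to\infty$, then $\mathbb E\|\hat u-u^\dagger\|^2\to0$ for every $u^\dagger\in\mathcal C$.*

*(ii) If $s\not\to\infty$, then no sequence of estimators converges in probability to $u^\dagger$ for every $u^\dagger\in\mathcal C$.*

*Proof* (i) Take $\theta=s^{2/3}$. If $\beta\ge t$ then $t^2/\beta\le2s$, and otherwise $t\le2s$. For $s\ge1$, (13) therefore gives $\mathcal N(\alpha)\le4s^{4/3}\operatorname{tr}(\mathcal A^*\mathcal A)/\alpha$. Hence $(\mathcal N(\alpha)+\mu_{\rm out}+1)/\alpha\to0$. By (11), it remains to show that $b_\alpha/\alpha\to0$.

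If this fails, then along a subsequence there are $v_k$ at which the expression in (12) is at least $\epsilon\alpha$, for a fixed $\epsilon>0$. They satisfy

$$-\langle u^\dagger,v_k\rangle\ge\epsilon,\qquad\|v_k\|\le4\|u^\dagger\|,\qquad\Delta(u^\dagger+v_k)\le2\alpha\|u^\dagger\|^2.$$

Let $P_N$ denote averaging over the squares $\Omega_i$. With $\lambda=\lambda(u^\dagger+v_k)$,

$$t^2\|P_N\mathcal Av_k\|_1^2=\Big(\sum_i|\lambda_i-\mu_i|\Big)^2\le\Delta(u^\dagger+v_k)\sum_i(\lambda_i+\mu_i)=O\big(\alpha(t+\beta)\big).$$

Thus $\|P_N\mathcal Av_k\|_1^2=O(\alpha/s)\to0$. Since $\mathcal A$ is compact and $P_N$ tends strongly to the identity, any weak limit point $v$ of $\{v_k\}$ has $\mathcal Av=0$. Then $v=0$, which contradicts $-\langle u^\dagger,v_k\rangle\ge\epsilon$.

(ii) The density $p_\nu$ of a single observation in (1) satisfies $\partial_\nu p_\nu(z)=p_\nu(z-1)-p_\nu(z)$. Its Fisher information is thus the $\chi^2$ divergence of the law of $z_i+1$ from that of $z_i$. Adding an independent variable cannot increase this divergence. The information is therefore at most $1/\nu$, and also at most $e^{1/\sigma^2}-1$ when $\sigma>0$. Hence it is at most $C/(\nu+\sigma^2)$.

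It follows that the squared Hellinger distance between the laws of $z$ for the constant objects $1$ and $1+\epsilon$ is at most

$$C\epsilon^2\sum_i\frac{[A1]_i^2}{[A1]_i+\gamma+\sigma^2}\le C\epsilon^2\min\Big\{t\|\mathcal A1\|_1,\ \frac{t^2}{\beta}\|\mathcal A1\|_2^2\Big\}=O(\epsilon^2s).$$

Along a subsequence on which $s$ is bounded, a small fixed $\epsilon$ keeps the total variation distance below $\frac12$. No estimator can then be consistent at both objects. □

Thus, for fixed $\gamma$ and fixed $\sigma>0$, recovery of all objects is possible exactly when $t/N\to\infty$, and (2) achieves it. The signal per pixel, which is of order $t/N^2$, may tend to zero.

**COROLLARY 2.8 (Rates)** *In the same setting, suppose that the singular values of $\mathcal A$ are at most $Mj^{-a}$, where $a>\frac12$ and $M\ge1$.*

*(i) For $\alpha=1+\min\{t^{1/(a+1)},(t^2/\beta)^{1/(2a+1)}\}$ and every $u^\dagger\in\mathcal C$, we have $\mathbb E\Delta(\hat u)\le C(1+\|u^\dagger\|^2)\,\alpha$.*

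*(ii) Suppose also that $s\ge1$, that $\mathcal Au^\dagger\ge1/M$, and that for some $0<r<1$ and some discretization error $\eta\ge0$,*

$$\tfrac12\|u-u^\dagger\|^2\le\|u\|^2-\|u^\dagger\|^2+M(\Delta(u)/s)^r+\eta\qquad\text{on }\mathcal C.$$

*Then the choice $\alpha=s^{1-2a(1-r)/(2a+1-r)}$ gives $\mathbb E\|\hat u-u^\dagger\|^2\le C\big(s^{-2ar/(2a+1-r)}+\eta\big)$.*

*Here $C$ depends only on $\sigma_0$, $a$, $M$ and, in (ii), $r$.*

*Proof* If $H\le L\mathcal A^*\mathcal A$, comparison with an integral gives $\mathcal N(\alpha)\le C(L/\alpha)^{1/(2a)}$.

For (i), take $\theta=\alpha$ in (13). Then $\mathcal N(\alpha)\le C\alpha$, while $b_\alpha\le\alpha\|u^\dagger\|^2$.

For (ii), let $I$ contain every pixel, so that $H\le Ms\,\mathcal A^*\mathcal A$. Also,

$$2b_\alpha\le\alpha\eta+\sup_{\tau\ge0}(\alpha M\tau^r-s\tau)\le\alpha\eta+C\alpha(\alpha/s)^{r/(1-r)}.$$

Both claims now follow from (11). □

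For pure Poisson data without background, $s=t$. Under the analogous source condition, with different hypotheses on the operator and the image, the rate in [20] is $t^{-r/2}$. The exponent in (ii) is strictly larger.

## 3 Three Examples

In each example $I$ contains every pixel and $m\to\infty$. Inequalities involving the data hold with probability tending to one, and a long bar denotes an average over $i=1,\dots,m$.

### 3.1 Least Squares with Computable Weights

The bound (7) fails for least squares with weights $\omega(z_i)$, whatever the bounded positive function $\omega$. Take $\gamma=\sigma=0$, $X=\mathbb R$, $\mathcal C=[0,\infty)$ and $J=\Psi=0$. Then $b=0$ and $\mathcal D_K\le K^2$, so $\mathbb E\Delta(\hat u)$ is bounded.

If $A=(1,\dots,1)^T$, the weighted estimate converges to $u^\dagger\,\mathbb E\omega(z_1+1)/\mathbb E\omega(z_1)$. Comparing power series shows that this equals $u^\dagger$ for all $u^\dagger>0$ only if $\omega$ is constant. For any other $\omega$, the error $\Delta$ is of order $m$ for some $u^\dagger$. This is the familiar bias of data-weighted fits [8].

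If $\omega$ is constant, take $A=(1,m^{-2/3},\dots,m^{-2/3})^T$ and $u^\dagger=\frac12$. The estimate is $z_1+o(1)$, so $\Delta$ is of order $m^{1/3}$.

### 3.2 Very Small Readout Noise

The constant in (11) cannot be uniform over $0<\sigma<1$. Fix a small $\sigma>0$ and let $\nu=\sigma^{5/4}$. Take $\gamma=0$, $\alpha=1$, $\mathcal C=\mathbb R_+^{1+m}$ and

$$[Au]_i=\nu u_0+\sigma^2\nu^{-1/2}u_i,\qquad u^\dagger=(1,0,\dots,0).$$

Then $b_\alpha\le1$ and $\mathcal N(1)\le1+m\sigma^{3/2}$.

Suppose first that $u_0\ge\frac14$, and put $c=\nu u_0+\sigma^2\ge\nu/4$. We have

$$-y_i\log\lambda_i+\tfrac12u_i^2\ge-y_i\log c-4\sigma^2\nu^{-3/2}|y_i|u_i+\tfrac12u_i^2\ge-y_i\log c-8\sigma^4\nu^{-3}y_i^2.$$

Since $0\le\overline y\le1$ and $\overline{y^2}\le2\nu$, it follows that $T(u)/m\ge-16\sigma^{3/2}$.

On the other hand, $\mathbb Ey_i^+\ge\sigma/\sqrt{2\pi}$. The point $u_0=0$, $u_i=\sqrt\nu\,\mathbf 1[y_i>0]$ therefore has

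$$T(u)/m\le2\sigma^2+\overline y\log\sigma^{-2}+\nu/2-\overline{y^+}\log2\le-\sigma/5.$$

Thus every minimizer has $\hat u_0<\frac14$. For each $i$, either $\hat u_i^2\ge\nu$, or $\lambda_i\le\nu/4+2\sigma^2\le\mu_i/2$. Hence

$$\Delta(\hat u)+\|\hat u-u^\dagger\|^2\ge m\sigma^{5/4}/6,$$

and the constant in (11) is at least of order $\sigma^{-1/4}$.

### 3.3 A Measure of Error That Is Not Even

The least squares bound (6) does not need $\Psi$ to be even, but Theorem 2.5 does. Use pixels $0,\dots,m$, with $A$ the identity, $\gamma=\sigma=0$, $J=0$ and $u^\dagger=\mathbf 1$. Let

$$\mathcal C=\mathbf 1+\big\{v:v_0\ge0,\ |v_i|\le\min(4v_0/m,\tfrac12)\text{ for }i\ge1\big\}.$$

Let $\Psi$ be 0 on $\mathcal C-\mathbf 1$ and $\infty$ elsewhere. Then $b=0$ and

$$\mathcal D_K\le\tfrac12K^2\,\mathbb E\big(|\zeta_0|+4\overline{|\zeta|}\big)^2\le13K^2.$$

The choice $v_0=m/8$, $v_i=-\frac12\mathbf 1[z_i=0]$ lowers $T$ from $T(u^\dagger)$ by at least $m/20$. Any feasible $v$ lowers it by at most $\sum_{i\ge0}(z_i-1)v_i\le(z_0+4)v_0$. Every minimizer therefore has $v_0\ge m/(20(z_0+4))$, and $\Delta(\hat u)$ is at least of order $m$. By (6), ordinary constrained least squares has bounded error here.

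## 4 Conclusions

The main result, Theorem 2.5, transfers the standard error bound for least squares with the true variances to the Poisson likelihood estimate. It holds at every photon count, for every convex penalty and every even convex measure of error, provided that $\sigma=0$ or $\sigma\ge\sigma_0$. For Tikhonov regularization it gives a bound by the effective dimension (Corollary 2.6) and convergence under a condition on the exposure that no method can weaken (Theorem 2.7).

The theorem compares error bounds. Section 3.3 shows that the errors themselves cannot be compared at every object and for every constraint. Treating readout noise as Poisson costs only an absolute constant in the bound when $\sigma\ge1$, whereas Section 3.2 shows that the cost is unbounded as $\sigma\downarrow0$. We have not optimized $K$, and we have not addressed the data-driven choice of $\alpha$ or the computation of a global minimizer when some $y_i$ are negative.
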